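# Stochastic Tangential Pareto Dynamics Reaches the Pareto Set Through the Curl of the Multigradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic tangential Pareto dynamics (STPD) explores a Pareto set by adding noise orthogonal to the multigradient. We ask what fraction of its samples lie within distance $r$ of the Pareto set, and where those samples lie. We answer in the small-step limit, for $k$ strongly convex objectives in dimension $d>k$. If the multigradient has a scalar potential, a whole tube around the Pareto set receives no mass. At an interior Pareto point $p$ where the multigradient has nonzero curl, the local fraction at low temperature follows a power law in $r$. Its exponent is an effective codimension $D(p)>d-k$, determined by an eigenvalue problem on a sphere. It diverges as the inverse square of the curl, but it can also be smaller than the true codimension. Since $D$ varies along the Pareto set, selecting samples for accuracy can destroy their diversity. On every curved $\ell_2$ regularization path of an analytic loss in our class, the accurate samples concentrate on finitely many points.

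**Key words.** Multi-Objective Optimization, Multigradient, Sampling, Pareto Set, Degenerate Diffusion, Principal Eigenvalue

**MSC codes.** 90C29, 60J60, 35J70

## 1. Introduction

A sampler of the Pareto set should produce points that are both accurate and diverse. One way to obtain diversity is to add isotropic noise to multigradient descent [11, 13]. Jones, Congedo and Le Maître [7] instead project the noise orthogonally to the multigradient, in order to reduce the scatter around the Pareto set. They analyze their algorithm, STPD, through a scalar potential for the multigradient. Their main theorem states that every neighborhood of every Pareto point is eventually visited. It does not say how often.

The projection makes this question delicate. The multigradient vanishes on the Pareto set, so the noise covariance is discontinuous on exactly the set we want to sample. Everywhere else it is degenerate.

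Our first contribution concerns problems for which the potential exists. For these we prove that the samples avoid a tube around the Pareto set as the step size tends to zero.

Our second contribution treats the general case. We attach an effective codimension $D(p)$ to each Pareto point and prove upper and lower bounds, with matching exponents, for the nearby mass. The exponent is finite exactly when the multigradient has nonzero curl at $p$. Thus the obstruction to a potential is what lets the samples in. We deduce that, apart from the boundary of the Pareto set, accurate samples accumulate only at minimizers of $D$.

Anomalous exponents caused by direction-dependent covariances go back to Gilbarg and Serrin [6]. Georgiou, Menshikov, Mijatović and Wade [5] classify recurrence for such random walks when the radial and total variances are asymptotically constant. The use of a principal eigenvalue to find a power law near an invariant manifold is found in Baxendale and Stroock [1] and Freidlin and Koralov [4], with recent results on invariant measures in [9]. We borrow that idea. In those works the normal noise vanishes on the manifold, and each connected manifold has a single exponent. Here the manifold is not invariant for the noise, and the exponent changes from point to point. Zhang, Liu and Tong [15] use noise orthogonal to the gradient of a constraint, together with a drift that cancels its Itô term. STPD has no such drift.

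Section 2 sets up the problem, and Section 3 treats the potential case. Section 4 constructs the effective codimension. Section 5 proves the sampling rate and its consequences, and Section 6 concludes. Supporting proofs are in the appendices.

## 2. Background on Multigradients and Tangential Sampling

The multigradient $v(x)=\sum_i\alpha_i(x)\nabla g_i(x)$ is the point of least norm in the convex hull of $\nabla g_1(x),\dots,\nabla g_k(x)$. We make the following assumption throughout.

**Assumption 2.1.** We have $d>k\ge2$. Each $g_i\in C^\infty(\mathbb R^d)$ satisfies $\mu I\preceq\nabla^2g_i\preceq LI$ with $\mu>0$. At every Pareto point the $k$ gradients are affinely independent.

For $k=2$, the last condition says only that the two minimizers differ.

For $\lambda$ in the simplex, let $x_\lambda$ minimize $g_\lambda=\sum_i\lambda_ig_i$. The map $\lambda\mapsto x_\lambda$ is a smooth embedding onto the Pareto set $P=\{v=0\}$, which has codimension
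$$m=d-k+1\ge2.$$
Write $P^\circ$ for the image of the open simplex, $\partial P=P\setminus P^\circ$, and $P_r=\{x:\operatorname{dist}(x,P)<r\}$. The field $v$ is continuous. Its minimality and the Hessian bounds give
$$\langle\nabla g_i,v\rangle\ge|v|^2,\qquad \mu\operatorname{dist}(x,P)\le|v(x)|\le L\operatorname{dist}(x,P).\tag{2.1}$$

Let $O\supset P$ be the open set where the gradients are affinely independent. There the quadratic program for $\alpha$ is strongly convex on the simplex, so $v$ is locally Lipschitz. For an index set $J$, the least-norm point $v_J$ of the *affine* hull of $\{\nabla g_i\}_{i\in J}$ is smooth on $O$. At each point $v$ equals some $v_J$. Near $P^\circ$ it equals $\tilde v:=v_{\{1,\dots,k\}}$.

Fix $p=x_\lambda$ and put $H=\nabla^2g_\lambda(p)$. Let $E$ be the span of the differences $\nabla g_i(p)-\nabla g_j(p)$, and let $Q$ be the orthogonal projector onto $N=E^\perp$. The Jacobian of $\tilde v$ is
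$$\tilde v'(p)=QH.\tag{2.2}$$
Indeed, differentiating the affine combination gives $H$ plus a matrix with range in $E$. Differentiating $\tilde v\perp\nabla g_i-\nabla g_j$ shows that the result has range in $N$. In the same way $v_J'(p)=Q_JH$ whenever $v_J(p)=0$, with $Q_J$ the analogous projector. Set
$$A=QH|_N\succ0,\qquad B=A^{-1}QH|_E.\tag{2.3}$$
The *curl* at $p$ is $QH-HQ$. It vanishes if and only if $B=0$, that is, if and only if the tangent space $\ker QH$ of $P$ equals $E$.

Put $\Pi[y]=I-yy^\top/|y|^2$ and $\Pi[0]=I$. With constant step $\varepsilon$ and temperature $\beta>0$, the recursion of [7] is
$$x_{t+1}=x_t-\varepsilon V_t+\sqrt{2\varepsilon\beta}\,\Pi[\bar V_t]Z_t.\tag{2.4}$$
Here $V_t$ and $\bar V_t$ estimate $v(x_t)$. The vector $Z_t$ is standard Gaussian and independent of these estimates and of the past. Write $\operatorname{Av}Y=T^{-1}\sum_{t<T}\mathbb EY_t$.

**Definition 2.2 (Sampling Law).** Fix $x_0$ and $\beta$. A sequence of runs with $\varepsilon\to0$ and $\varepsilon T\to\infty$ is *consistent* if $\operatorname{Av}|V_t-v(x_t)|^2$ stays bounded and
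$$\operatorname{Av}\big(|\mathbb E[V_t\mid x_t]-v(x_t)|^2+|\bar V_t-v(x_t)|^2\big)\to0.$$
A *sampling law* $\pi$ is a weak limit point of $T^{-1}\sum_{t<T}\operatorname{Law}(x_t)$ along such a sequence.

Consistency expresses that debiasing has succeeded. It holds with exact gradients. Appendix A gives a consistent scheme that uses one noisy Jacobian per step.

With $\Pi=\Pi[v(x)]$, define
$$\mathcal Lf=-\langle v,\nabla f\rangle+\beta\operatorname{tr}(\Pi\nabla^2f),\qquad\Gamma f=|\Pi\nabla f|^2.$$
The chain rule reads $\mathcal L\Psi(f)=\Psi'(f)\mathcal Lf+\beta\Psi''(f)\Gamma f$.

**Lemma 2.3 (Stationarity).** *Every consistent sequence has a sampling law. Every sampling law is a probability measure satisfying*
$$\pi(P)=0,\qquad\int\mathcal Lf\,d\pi=0\quad\text{for all }f\in C_c^\infty(\mathbb R^d).\tag{2.5}$$

The proof is in Appendix A. All later arguments use only (2.5), so uniqueness of $\pi$ is not needed.

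We fix two smooth functions on $\mathbb R$. The function $\Xi$ is convex, vanishes on $(-\infty,0]$, and has $0<\Xi'\le1$ on $(0,\infty)$. The function $\theta$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

## 3. Sampling When the Scalar Potential Exists

The potential of [7] is a line integral of $v$. Its gradient is $v$ only when $v$ is conservative, which by (2.2) is a real restriction. The restriction holds, for example, when $g_i=\frac12|x-c_i|^2$, since then $v=\nabla\frac12\operatorname{dist}(\cdot,P)^2$.

**Theorem 3.1.** *Suppose $v=\nabla\Phi$ on $\mathbb R^d$. There is $c>0$, depending only on the objectives, such that every sampling law satisfies $\pi(P_r)=0$ for $r=c\min(1,\sqrt\beta)$.*

*Proof.* Normalize $\Phi=0$ on $P$. By (2.1), $|\Phi|\le\frac L2\operatorname{dist}(\cdot,P)^2$. Along any solution of $\dot x=-v(x)$, the function $g_1$ decreases at rate at least $|v|^2$, so the distance to $P$ has lower limit zero. Integrating $-\dot\Phi=|v||\dot x|\ge\mu\operatorname{dist}(x,P)|\dot x|$ gives $\Phi\ge\frac\mu2\operatorname{dist}(\cdot,P)^2$.

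Almost everywhere on $O\cap\{v=v_J\}$ we have $\nabla^2\Phi=v_J'$. If such points converge to $p\in P$, these symmetric matrices converge to $Q_JH$. The eigenvalues of $Q_JH$ are nonnegative, and at least two of them are at least $\mu$. By compactness there is $r_0>0$ with $P_{2r_0}\subset O$ such that
$$\operatorname{tr}(\Pi[y]\nabla^2\Phi)\ge\mu/2\quad\text{for all }y\neq0,\ \text{almost everywhere on }P_{2r_0}.$$
For $\eta<r_0$, the mollifications $\Phi_\eta$ satisfy this inequality everywhere on $P_{r_0}$.

Let $R=\min\{r_0,\sqrt{\beta\mu}/(2L)\}$ and $b=\mu R^2/4$. As $\eta\to0$, uniformly on $P_R\setminus P$, we have $\mathcal L\Phi_\eta\ge\beta\mu/4-o(1)$ and $\Gamma\Phi_\eta\to0$. For small $\eta$, the function $\Xi(b-\Phi_\eta)$ is supported in $P_R$. Using it in (2.5) and letting $\eta\to0$ gives $\int\Xi'(b-\Phi)\,d\pi=0$. Hence $\pi(\Phi<b)=0$. The set $\{\Phi<b\}$ contains the tube of radius $R\sqrt{\mu/(2L)}$. ∎

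The noise is tangent to the level sets of $\Phi$, so it cannot carry a sample inward. The curvature of those level sets pushes the sample outward.

## 4. An Effective Codimension for the Pareto Set

When $B\ne0$, noise along $E$ moves the sample across the Pareto set and competes with this outward push.

### 4.1. Construction of the Exponent

For $z\in N\setminus\{0\}$, define
$$n=\frac{Az}{|Az|},\qquad a(z)=I-nn^\top+BB^\top.$$
Lemma 5.2 will identify $a$ as the covariance transverse to $P$. A *gauge* is a smooth function on $N\setminus\{0\}$ with $\ell(tz)=\ell(z)+\log t$ for $t>0$. For $q\in\mathbb R$, put
$$R_q\ell=|z|^2\big(\operatorname{tr}(a\nabla^2\ell)-(q-2)\nabla\ell^\top a\nabla\ell\big).$$
This function is homogeneous of degree zero.

**Lemma 4.1.** *For each $q$ there is a gauge $\ell_q$ for which $R_q\ell_q$ is a constant $\kappa(q)$. Every gauge satisfies*
$$\min R_q\ell\le\kappa(q)\le\max R_q\ell.\tag{4.1}$$
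*The function $\kappa$ is real analytic in $(q,A,B)$ and nonincreasing in $q$, and $\kappa(m-1)>0$.*

The proof is in Appendix B. It follows that $q\mapsto\kappa(q)$ is either a positive constant or strictly decreasing.

**Definition 4.2 (Effective Codimension).** Let $D(A,B)$ be the zero of $\kappa$, or $\infty$ if there is none. For $p\in P$, let $D(p)$ be its value at the pair (2.3).

Since $\kappa(q)$ has the sign of $D-q$, the function $D$ is continuous with values in $(d-k,\infty]$.

### 4.2. Dependence on the Curl

**Theorem 4.3.** *The effective codimension has the following properties.*

*(a) $D(A,B)<\infty$ if and only if $B\ne0$.*

*(b) We have $D(A,B)\ge1+\Theta(A,B)$, where*
$$\Theta(A,B)=\inf_{|n|=1}\frac{(\operatorname{tr}A-n^\top An)\,n^\top A^{-1}n}{|B^\top n|^2}.$$
*If $B\neq0$, then $t^2D(A,tB)\to\Theta(A,B)$ as $t\to0$.*

*(c) If $A$ is scalar and $BB^\top=b^2I$, then $D=m+(m-1)/b^2$.*

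*(d) There are three quadratic objectives on $\mathbb R^4$ with $D(p)<m=2$ for all $p\in P$.*

*Proof.* (a) and (b). Let $\ell_A=\frac12\log z^\top Az$, whose gradient is parallel to $n$. On the unit sphere put
$$X=\operatorname{tr}(\Pi[n]\nabla^2\ell_A)=\frac{\operatorname{tr}A-n^\top An}{z^\top Az}>0,\qquad Y=|B^\top\nabla\ell_A|^2.$$
Then $\Theta=\inf X/Y$. Convexity of $e^{\ell_A}$ gives $\nabla^2\ell_A\succeq-\nabla\ell_A\nabla\ell_A^\top$, so $R_q\ell_A\ge X-(q-1)Y$. By (4.1), $D\ge1+\Theta$. In particular $D=\infty$ when $B=0$.

Now let $B\neq0$ and $\Theta'>\Theta$. Choose a smooth function $\psi$ on the sphere whose critical points all lie in the nonempty open set $\{X<\Theta'Y\}$. A height function composed with a suitable diffeomorphism will do. Extend $\psi$ homogeneously of degree zero. Since $\nabla\psi\perp z$ and $\langle n,z\rangle>0$, the vector $\Pi[n]\nabla\psi$ vanishes only at those critical points, where $Y>0$. For $\ell=\ell_A+\psi$ we therefore have
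$$\nabla\ell^\top a\nabla\ell=|\Pi[n]\nabla\psi|^2+|B^\top\nabla\ell|^2>0$$
everywhere. Hence $R_q\ell<0$ for large $q$, which proves (a).

For the pair $(A,tB)$, take $\ell=\ell_A+tK\psi$ and $q=2+\Theta'/t^2$. As $t\to0$, uniformly on the sphere,
$$R_q\ell\to X-\Theta'Y-\Theta'K^2|\Pi[n]\nabla\psi|^2.$$
For large fixed $K$, the limit is negative everywhere. Thus $\limsup t^2D(A,tB)\le\Theta'$, which proves (b).

(c) Here $R_q\log|z|=m-1+mb^2-qb^2$.

(d) Take
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad B=tB_0,\qquad B_0=\operatorname{diag}(1,10).$$
Identify $N$ with $\mathbb C$, and set $y=B_0^{-1}z$, $e=y/|y|$ and $s=e^2$. In the variable $y$ the covariance is $t^2I+uu^\top$, where $u=B_0^{-1}(in)=i(c_1n-c_2\bar n)$ with $c_1=11/20$ and $c_2=9/20$. For $\ell=\log|y|+t^{-2}\psi(\arg y)$ we get
$$\frac{|y|^2}{|z|^2}R_2\ell=\psi''+\operatorname{Re}\big[(c_1n-c_2\bar n)^2\bar s\big]+O(t^{-2}).$$
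We have $AB_0e=\zeta e+\zeta'\bar e$, with $\zeta=(15-18i)/2$ and $|\zeta|^2-|\zeta'|^2=10$. Hence
$$n^2=\frac{\zeta s+\zeta'}{\bar\zeta+\overline{\zeta'}s},$$
which is holomorphic in $s$ on the closed unit disc. By Cauchy's formula, the middle term has circular mean $10c_1^2\operatorname{Re}\bar\zeta^{-2}$. This is negative because $15^2<18^2$. Choose a periodic $\psi$ so that the first two terms sum to this mean. Then $R_2\ell<0$ for large $t$, so $D<2$.

The pair is realized on $N\oplus E=\mathbb R^4$ by $g_i=\frac12x^\top Hx+\langle b_i,x\rangle$, where $b_1,b_2,b_3$ form an affine basis of $E$ and
$$H=\begin{pmatrix}A&AB\\B^\top A&B^\top AB+I\end{pmatrix}\succ0.\qquad∎$$

## 5. How Often Tangential Dynamics Samples Near the Pareto Set

### 5.1. The Effective Codimension Gives the Sampling Rate

Our main result identifies $D$ with the local exponent of every sampling law.

**Theorem 5.1.** *Let $\pi$ be a sampling law at temperature $\beta$, and let $p\in P^\circ$.*

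*(a) If $q<D(p)$, there are a neighborhood $U$ of $p$ and a constant $C$ such that $\pi(U\cap P_r)\le Cr^q$ for all small $r$.*

*(b) If $q>D(p)$ and $p\in\operatorname{supp}\pi$, then for every neighborhood $U$ of $p$ there is $c>0$ such that $\pi(U\cap P_r)\ge cr^q$ for all small $r$.*

*(c) For each $M<\infty$ there is $\beta_M>0$, depending only on $M$ and the objectives, such that $\beta\le\beta_M$ and $D(p)\le M$ imply $p\in\operatorname{supp}\pi$.*

At low temperature, therefore, the upper and lower limits of $\log\pi(U\cap P_r)/\log r$ as $r\to0$ both tend to $D(p)$ as $U$ shrinks to $p$. The exponent does not depend on $\beta$.

The proof has a local and a global ingredient. The local one transfers gauges to the original problem.

**Lemma 5.2 (Freezing).** *Let $p\in P^\circ$ and let $q\ne D(p)$ be real. Put $z(x)=A^{-1}Qv(x)$, $\ell=\ell_q(z(x))$ and $\rho=e^\ell$. Near $p$ and off $P$, we have $\rho\asymp\operatorname{dist}(\cdot,P)$, $|\nabla\rho|\le C$ and $|\nabla^2\rho|\le C/\rho$. There the function*
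$$\sigma=\rho^2\big(\mathcal L\ell-\beta(q-2)\Gamma\ell\big)$$
*is bounded, is bounded away from zero, and has the sign of $D(p)-q$.*

*Proof.* Near $p$, the vector $v(x)$ is orthogonal to the gradient differences at $x$. Hence $v=Az+O(|x-p||v|)$. Together with (2.1) and homogeneity, this gives the bounds on $\rho$.

By (2.2), $z'(p)$ is the identity on $N$ and equals $B$ on $E$. Thus $z'\Pi z'^\top=a(z)+O(|x-p|)$. The drift and the second derivatives of $z$ contribute only $O(1/|z|)$ to $\mathcal L\ell$. Consequently $\sigma|z|^2/\rho^2\to\beta\kappa(q)$ as $x\to p$. ∎

The global ingredient rules out barriers like the one in Theorem 3.1.

**Lemma 5.3 (Support).** *Let $S=\operatorname{supp}\pi$.*

*(i) For small $\beta$, every point of $P$ is within $C\sqrt\beta$ of $S$. The constant and the threshold depend only on the objectives.*

*(ii) If $p\in P^\circ$ has nonzero curl, there is an open ball about $p$, independent of $\beta$ and $\pi$, that is either contained in $S$ or disjoint from $S$.*

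The proof is in Appendix C.

*Proof of Theorem 5.1.* We work in a neighborhood where Lemma 5.2 holds and $\rho\le1$, setting $\rho=0$ on $P$. Let $\Psi_r$ be a primitive of $t^{1-q}\theta(t/r)$. The function $\Psi_r(\rho)$ is constant near $P$, hence smooth, and
$$\mathcal L\Psi_r(\rho)=\sigma\rho^{-q}\theta(\rho/r)+\beta r^{-1}\rho^{1-q}\theta'(\rho/r)\,\Gamma\rho.\tag{5.1}$$
The last term lies between $0$ and $Cr^{-q}\mathbf 1_{\{\rho<2r\}}$.

(a) By Markov's inequality, it suffices to show that $\operatorname{dist}(\cdot,P)^{-q}$ is $\pi$-integrable near $p$. This is clear for $q\le0$, so by induction we may assume it for $q-1$. Normalize $\Psi_r(1)=0$. Uniformly in $r$,
$$|\Psi_r(\rho)|+|\nabla\Psi_r(\rho)|\le C(1+\rho^{1-q}).$$
Let $\chi\ge0$ be a cutoff with small support that equals $1$ near $p$. Using $\chi\Psi_r(\rho)$ in (2.5), with $\sigma\ge c>0$, gives
$$c\int\chi\rho^{-q}\theta(\rho/r)\,d\pi\le C\int_{\operatorname{supp}\chi}(1+\rho^{1-q})\,d\pi<\infty.$$
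Letting $r\to0$ completes the induction.

(b) Decreasing $q$ slightly, we may assume $q\ne2$. Now $\sigma\le-c<0$. Let $\chi=h^2-|x-p|^2$ with $h$ small. We construct $f_r\in C_c^\infty(U)$ satisfying, off $P$,
$$\mathcal Lf_r\ge c\,\mathbf 1_{U'\cap\{\rho\ge2r\}}-Cr^{-q}\,\mathbf 1_{\{\chi>0,\ \rho<2r\}},\tag{5.2}$$
where the constants and the neighborhood $U'$ of $p$ do not depend on $r$. Since $\pi(U'\setminus P)>0$, integrating (5.2) proves (b).

*Case $q<2$.* Normalize $\Psi_r(0)=0$, so that $0\le\Psi_r(\rho)\le\rho^{2-q}/(2-q)$. Set $f_r=\Xi(\chi-\Psi_r(\rho))$. Convexity of $\Xi$ gives
$$\mathcal Lf_r\ge\Xi'(\chi-\Psi_r(\rho))\big(\mathcal L\chi-\mathcal L\Psi_r(\rho)\big).$$
Since $q>D(p)>1$, we can take $h$ so small that $-\sigma\rho^{-q}\ge|\mathcal L\chi|+1$ on $\{\chi>0\}\setminus P$. Choose $U'$ so that $\chi-\Psi_r(\rho)\ge h^2/2$ there for all $r$. Then (5.1) gives (5.2).

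*Case $q>2$.* On $\{\chi>0\}\setminus P$, let $F=(\chi/\rho)^{q-2}$. Then
$$\frac{\mathcal LF}{F}=\mathcal L\log F+\beta\Gamma\log F=\rho^{-2}\Big(-(q-2)\sigma+O\big(\rho/\chi+\rho^2/\chi^2\big)\Big).$$
For a large constant $K$, we therefore have $\mathcal LF\ge c$ and $|\nabla F|\le CF/\rho$ on $\{F\ge K\}$. Set $f_r=\theta(\rho/r)\,\Xi(F-K)$, extended by zero. This is smooth because it is supported in $\{\chi\ge\rho\ge r\}$.

Choose $U'$ with $F\ge K+1$ on $U'\setminus P$. The term $\theta(\rho/r)\mathcal L\Xi(F-K)$ is nonnegative, and it is bounded below by a positive constant on $U'\cap\{\rho\ge2r\}$. The terms involving derivatives of $\theta$ vanish outside $\{r<\rho<2r\}$ and are $O(F/r^2)=O(r^{-q})$. This gives (5.2).

(c) Cover the compact set $\{D\le M\}$ by finitely many sets $W_j$ on which $B\ne0$, each the image of an open ball intersected with the simplex. Each $W_j\cap P^\circ$ is connected. Choose a point $p_j$ in it. For small $\beta$, Lemma 5.3(i) shows that $S$ meets the ball about $p_j$ given by Lemma 5.3(ii), so $p_j\in S$. By Lemma 5.3(ii) again, $S\cap W_j\cap P^\circ$ is open in $W_j\cap P^\circ$. It is also closed and nonempty, so it is all of $W_j\cap P^\circ$. ∎

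### 5.2. Accurate Samples Concentrate on a Thin Part of the Pareto Set

Keeping only the samples of accuracy $r$ produces the conditional law $\pi(\,\cdot\mid P_r)$.

**Theorem 5.4.** *Suppose the curl does not vanish identically on $P$, and let $D_*=\min_PD$. For all small $\beta$ and every sampling law $\pi$, each weak limit point of $\pi(\,\cdot\mid P_r)$ as $r\to0$ is supported on*
$$P_*=\partial P\cup\{p\in P:D(p)=D_*\}.$$
*If the objectives are real analytic and $D$ is not constant, then $P_*$ has zero volume in $P$, and it is finite when $k=2$.*

*Proof.* Take $\beta\le\beta_{D_*+1}$ and $p\in P\setminus P_*$. By continuity there is $p'\in P^\circ$ with $D(p')<\min\{D(p),D_*+1\}$. Choose $D(p')<q'<q<D(p)$. Theorem 5.1 gives $\pi(P_r)\ge cr^{q'}$, and $\pi(U\cap P_r)\le Cr^q$ for a neighborhood $U$ of $p$. Hence $\pi(U\mid P_r)\to0$.

For analytic objectives, $x_\lambda$ is analytic near the simplex, and so are $A$ and $B$ in local orthonormal frames. Since $\kappa$ does not depend on the frames, $\lambda\mapsto\kappa(D_*;A,B)$ is analytic near the simplex. Its zeros in the simplex correspond to $\{D=D_*\}$. If $D$ is not constant, this function is not identically zero. Its zero set is then null, and it is finite on a compact interval. ∎

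**Corollary 5.5 (Regularization Paths).** *Let $k=2$, let $g_1=\frac12|x|^2$, and let $g_2$ be real analytic. Suppose $P$ is not a straight segment. For all small $\beta$, every weak limit point of $\pi(\,\cdot\mid P_r)$ is supported on one finite set that depends only on $g_2$.*

*Proof.* On $P^\circ$ we have $E=\mathbb Rp$. If the curl vanished identically, the tangent to $P$ would be radial and $P$ would be straight. Thus $D$ is finite somewhere. At the endpoint $p=0$ we have $H=I$, so $B=0$ and $D=\infty$. Hence $D$ is not constant, and Theorem 5.4 applies. ∎

### 5.3. Discussion

Isotropic noise gives a useful comparison. With $\Pi=I$ and a locally bounded drift, every stationary probability measure has a continuous positive density [2]. The exponent is then $m$ at every interior point, and the conditional laws are comparable to normalized volume on $P_r$. Relative to this, the projection gains less than one power of $r$, because $D>m-1$. By Theorem 4.3 it sometimes does gain, and it can lose arbitrarily many powers.

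The order of limits matters. We let $\varepsilon\to0$ before $r\to0$, so our results are compatible with eventual visits to every neighborhood at a fixed step size. We do not claim that the particular covariance correction of [7] is consistent under persistent gradient noise. Our results describe what successful debiasing produces.

We have not determined the exponent on $\partial P$, so Theorem 5.4 does not say how the limiting mass is divided within $P_*$. When $D$ is constant, as for quadratics with a common Hessian, $P_*=P$ and that theorem gives no restriction.

## 6. Conclusion

The accuracy of tangential Pareto sampling is governed by the failure of the multigradient to be a gradient. A scalar potential produces an empty tube around the Pareto set. At low temperature, nonzero curl opens the tube, and the effective codimension measures how much mass enters. The support of the sampler can therefore contain whole pieces of the Pareto set while its most accurate samples represent only finitely many tradeoffs.

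## Appendix A. Proof of Stationarity and a Consistent Scheme

*Proof of Lemma 2.3.* By (2.1), $|\nabla g_1|\le C(1+|v|)$. Smoothness of $g_1$, (2.1) and Young's inequality give, for small $\varepsilon$,
$$\mathbb Eg_1(x_{t+1})\le\mathbb Eg_1(x_t)-\tfrac\varepsilon2\mathbb E|v(x_t)|^2+C\varepsilon\big(1+\mathbb E|V_t-v(x_t)|^2\big).$$
For $\varepsilon T\ge1$, summing yields
$$\operatorname{Av}|v(x_t)|^2\le C\big(1+\operatorname{Av}|V_t-v(x_t)|^2\big).\tag{A.1}$$
This proves tightness. Pass to a subsequence along which the averaged laws of $(x_t,\Pi[\bar V_t])$ converge to a law $\hat\pi$ of pairs $(x,\hat\Pi)$. Here $\hat\Pi$ is an orthogonal projector of rank at least $d-1$. Since $|\Pi[\bar V_t]v(x_t)|\le|\bar V_t-v(x_t)|$, we have $\hat\Pi v(x)=0$ almost surely. Thus $\hat\Pi=\Pi[v(x)]$ off $P$.

For $f\in C_c^\infty$, Taylor expansion gives
$$\mathbb E[f(x_{t+1})-f(x_t)]=\varepsilon\,\mathbb E\big[-\langle V_t,\nabla f\rangle+\beta\operatorname{tr}(\Pi[\bar V_t]\nabla^2f)\big]+O\big(\varepsilon^{3/2}(1+\mathbb E|V_t|^2)\big),$$
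with derivatives evaluated at $x_t$. Summing, dividing by $\varepsilon T$ and using consistency, we obtain
$$\int\big(-\langle v,\nabla f\rangle+\beta\operatorname{tr}(\hat\Pi\nabla^2f)\big)\,d\hat\pi=0.\tag{A.2}$$

It remains to show that $\pi(P)=0$. Choose a nonnegative $w\in C_c^\infty(O)$ equal to $|\tilde v|^2$ near $P$. Put $w_\delta=\delta(1-e^{-w/\delta})$. Since $|\nabla w|^2\le Cw$,
$$|\nabla w_\delta|\le C\sqrt\delta,\qquad|\nabla^2w_\delta|\le C.\tag{A.3}$$
On $\{w=0\}$ we have $\nabla^2w_\delta=\nabla^2w\succeq0$. Elsewhere $\nabla^2w_\delta\to0$ as $\delta\to0$. On $P$ we have $\nabla^2w=2HQH$, which has $m\ge2$ eigenvalues of size at least $2\mu^2$. Hence
$$\operatorname{tr}(\hat\Pi\nabla^2w_\delta)\ge2\mu^2\quad\text{on }P\tag{A.4}$$
for every orthogonal projector of rank at least $d-1$. Taking $f=w_\delta$ in (A.2) and letting $\delta\to0$ gives $\pi(P)=0$. Then (A.2) becomes (2.5). ∎

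**A consistent scheme.** Let $J_t$ be a conditionally unbiased sample of the Jacobian of $(g_1,\dots,g_k)$ at $x_t$, with uniformly bounded variance. Put $\eta=\varepsilon^{1/3}$, $\hat J_0=J_0$ and $\hat J_t=(1-\eta)\hat J_{t-1}+\eta J_t$. Let $V_t=\bar V_t$ be the multigradient computed from $\hat J_t$. The Frobenius norm $\Delta_t$ of the error in $\hat J_t$ satisfies
$$\mathbb E\Delta_t^2\le(1-\eta)\mathbb E\Delta_{t-1}^2+C\eta^{-1}\big(\varepsilon+\varepsilon^2\mathbb E|V_{t-1}|^2\big)+C\eta^2.$$
Summing gives $\operatorname{Av}\Delta_t^2\le C\varepsilon^{1/3}(1+\operatorname{Av}|V_t|^2)$.

Adding the optimality conditions of the two least-norm problems gives a Hölder estimate of the kind proved in [14]:
$$|V_t-v(x_t)|^2\le\Delta_t\big(|V_t|+|v(x_t)|\big)\le2\Delta_t|v(x_t)|+\Delta_t^2.$$
The derivation of (A.1) did not use consistency. Combining it with this estimate yields $\operatorname{Av}(|v(x_t)|^2+|V_t|^2)\le C(1+\operatorname{Av}\Delta_t^2)$. Therefore $\operatorname{Av}\Delta_t^2\to0$, and consistency follows by Cauchy–Schwarz.

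## Appendix B. Construction of the Gauges

*Proof of Lemma 4.1.* Put $\nu=2-q$. On the connected unit sphere of $N$, consider the operator
$$\phi\longmapsto\operatorname{tr}\big(a\nabla^2(|z|^\nu\phi(z/|z|))\big)\big|_{|z|=1}.$$
It is elliptic: if $0\neq\xi\perp z$, then $\xi^\top a\xi\ge|\Pi[n]\xi|^2>0$, because $\langle n,z\rangle>0$.

A smooth second-order elliptic operator on a compact connected manifold has an algebraically simple principal eigenvalue $\Lambda$, with a smooth positive eigenfunction $\phi$ of mean one. This is the standard consequence of the Krein–Rutman theorem [10]. For an analytic family of operators, both depend analytically on the parameters [8].

At $\nu=0$ we have $\Lambda=0$ and $\phi=1$. Hence
$$\kappa=\Lambda/\nu,\qquad\ell_q=\log|z|+\nu^{-1}\log\phi$$
extend analytically across $\nu=0$. The identity $\operatorname{tr}(a\nabla^2e^{\nu\ell})=\nu e^{\nu\ell}|z|^{-2}R_q\ell$ gives $R_q\ell_q=\kappa(q)$.

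For any gauge $\ell$, the difference $\ell-\ell_q$ is homogeneous of degree zero and attains its extrema. Comparing gradients and Hessians at those points proves (4.1). For $q'>q$, it follows that $\kappa(q')\le\max R_{q'}\ell_q\le\kappa(q)$.

Finally let $\Sigma=I+BB^\top$, $y=\Sigma^{-1/2}z$ and $u=\Sigma^{-1/2}n$. In the variable $y$ the covariance is $I-uu^\top$, with $|u|\le1$. Thus $R_{m-1}\log|y|$ is a positive multiple of
$$1-|u|^2+(m-1)\langle u,y\rangle^2/|y|^2.$$
If $|u|=1$, then $\Sigma n=n$ and $\langle u,y\rangle=\langle n,z\rangle>0$. The expression is therefore always positive, and (4.1) gives $\kappa(m-1)>0$. ∎

## Appendix C. Proof of the Support Lemma

We begin with a minimum principle on $S=\operatorname{supp}\pi$.

**Lemma C.1.** *Let $f$ be smooth, and suppose $f|_S$ has a local minimum at $y\in S$. Then $\limsup_{x\to y,\,x\notin P}\mathcal Lf(x)\ge0$. If $y\notin P$, then also $\Gamma f(y)=0$.*

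*Proof.* Adding $|x-y|^4$, we may assume the minimum is strict. Suppose $\mathcal Lf\le-c<0$ off $P$ in a small ball about $y$. For small $\eta>0$, the part of $S\cap\{f\le f(y)+\eta\}$ inside this ball lies in a smaller concentric ball. Multiply $\Xi(f(y)+\eta-f)$ by a cutoff that is supported in the larger ball and equals $1$ near the smaller one. The resulting test function $\varphi$ has $\mathcal L\varphi\ge0$ on $S\setminus P$, with strict inequality near $y$. This contradicts (2.5).

For the second claim, apply the first to $-e^{-Kf}$. This gives $\mathcal Lf(y)\ge K\beta\Gamma f(y)$ for every $K>0$. ∎

Bony's invariance theorem [3] states the following. Suppose a locally Lipschitz vector field is orthogonal to the radius of every exterior ball touching a relatively closed set, at the point of contact. Then any integral curve that meets the set stays in it. Applying Lemma C.1 to squared distances from the centers of such balls, we conclude:

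$(\ast)$ For every $e\in\mathbb R^d$, the local flow of $\Pi[v(x)]e$ on $O\setminus P$ preserves $S$ in both time directions.

*Proof of Lemma 5.3(i).* Constants in this proof depend only on the objectives. Let $p=x_\lambda$, and take $w_\delta$ from Appendix A with $\delta=\beta$. Let $y$ minimize the coercive function
$$f=g_\lambda-\frac{dL}{\mu^2}\,w_\beta$$
over $S$. By (A.3), $|\nabla^2f|\le C_1$ and $|\nabla f-\nabla g_\lambda|\le C\sqrt\beta$. By (A.4), the upper limit of $\mathcal Lf$ at any point of $P$ is negative. Lemma C.1 therefore gives $y\notin P$, $\mathcal Lf(y)\ge0$, and $\nabla f(y)=\tau v(y)$ for some real $\tau$. With (2.1), at $y$,
$$|v|^2-C\sqrt\beta\,|v|\le\tau|v|^2\le C\beta.\tag{C.1}$$
In particular $|v(y)|\le C\sqrt\beta$, so $y\in O$ for small $\beta$.

We claim that $\tau\le C_1/\mu$. Since $d>k$, there is a unit vector $e$ orthogonal to every $\nabla g_i(y)$. Solve $\dot x=\Pi[v(x)]e$ with $x(0)=y$. By $(\ast)$ this curve stays in $S$, and $\dot x=e+O(t)$. For small $t>0$ we have $\langle\nabla g_i(x(t)),e\rangle\ge\mu t-O(t^2)$ for every $i$. The same bound then holds for $\langle v(x(t)),e\rangle$. Also $\nabla f-\tau v=O(t)$ along the curve. If $\tau>0$, it follows that
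$$\frac d{dt}f(x(t))=\langle\nabla f-\tau v,\dot x\rangle\le(C_1-\tau\mu)t+O(t^2).$$
Minimality of $y$ proves the claim.

If $\tau\ge0$, the claim and (C.1) give $\tau^2|v|^2\le C\beta$. If $\tau<0$, the left inequality in (C.1) gives the same bound. Hence $\mu|y-p|\le|\nabla g_\lambda(y)|\le C\sqrt\beta$. ∎

*Proof of Lemma 5.3(ii).* Near $p$, let $\omega=\langle v,dx\rangle$, and identify vectors with covectors. Where $\omega\wedge d\omega\ne0$, the fields in $(\ast)$ and their brackets span $\mathbb R^d$. The Chow–Rashevskii theorem [12] then says that their flows reach a full neighborhood. So any point of $S$ where $\omega\wedge d\omega\ne0$ is interior to $S$.

By $(\ast)$, these flows also preserve $\partial S\setminus P$. At every $x\in\partial S\setminus P$ near $p$, we therefore have
$$\omega\wedge d\omega=0,\qquad\partial_e(\omega\wedge d\omega)=0\quad\text{for all }e\perp v(x).\tag{C.2}$$
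These conditions involve only the objectives. We show that they fail at every point near $p$ outside $P$.

Otherwise take $x_j\to p$ outside $P$ satisfying (C.2), with $v(x_j)/|v(x_j)|\to n\in N$. Since $m\ge2$, there is a unit vector $e\in N$ orthogonal to $n$. Divide the first identity by $|v(x_j)|$, and use the direction $\Pi[v(x_j)]e$ in the second. Passing to the limit, with $\omega_p=0$ and (2.2), gives
$$n\wedge d\omega_p=0,\qquad Ae\wedge d\omega_p=0.$$
The vectors $n$ and $Ae$ lie in $N$. They are independent, because $\langle n,e\rangle=0<\langle Ae,e\rangle$. Hence $d\omega_p$ is a multiple of $n\wedge Ae$. But $d\omega_p$ vanishes on $N\times N$, since $A$ is symmetric. Thus $d\omega_p=0$, contrary to the hypothesis on the curl.

So a small ball $U$ about $p$, depending only on the objectives, contains no point of $\partial S\setminus P$. The set $U\setminus P$ is connected, since $P$ has codimension at least two. It is therefore contained in $S$ or disjoint from $S$. In the first case $U\subset S$, because $S$ is closed. In the second case $\pi(U)=0$, because $\pi(P)=0$, and so $U\cap S=\emptyset$. ∎
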